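# On the stability of exact minimal sets for almost every Henig dilating cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stability of exact minimal points of nonconvex sets when an ordering cone with bounded base is replaced by one of its Henig dilating cones. For a closed set which is bounded below in a separable Banach space, all but countably many dilations give Painlevé–Kuratowski convergence of the minimal sets under Hausdorff perturbations. In finite dimension $d\ge2$ we determine the rate: a positive nondecreasing function $g$ is a modulus of stability for every compact set at almost every dilation if and only if $\int_0^1g(\delta)^{-d}\,d\delta<\infty$. For a typical compact set, no solid pointed cone gives a Hölder exponent above $1/d$. We also obtain two-sided estimates for exact solutions of set-valued equilibrium problems with compact graphs, under triangle, Lipschitz and growth conditions.

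*Keywords:* Painlevé–Kuratowski convergence; Minimal points; Henig dilating cones; Hölder stability; Equilibrium problems

## 1. Introduction

The minimal points of a set $A$ with respect to a cone $K$ may change abruptly under a small perturbation of $A$. Under suitable compactness assumptions, the lower limit of the perturbed minimal sets contains the minima of $A$, and their upper limit consists of weak minima (see [2,11]). The difficulty is the gap between these two sets.

The usual way of closing the gap is to restrict the data. Convergence holds for convex rotund sets [12], and Hölder estimates follow from growth conditions around the minimal set [3]. For equilibrium problems, such estimates rest on assumptions of convexity or strong monotonicity type [1,4]. Recent nonconvex results use conditions at infinity [9,14] or a weaker, cone-dependent distance [20]. Baire category results such as [19] concern typical problems, and give neither information on a prescribed problem nor a rate.

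Durea [7] treats the nonconvex case by passing to approximate minima. He shows that a convex set with nonempty interior has the same minima and weak minima for all solid cones only if it is rotund. He also proposes to regard minima as weak minima for a Henig dilating cone $K_t$. We show that such an enlargement restores the stability of the *exact* minimal set, with no convexity or regularity of $A$, as long as $t$ avoids a small exceptional set.

Our main result (Theorems 3.2 and 4.1) is an exact criterion for the rate. Let $K$ be a nonzero closed convex pointed cone in a normed space of finite dimension $d\ge2$. For a compact set $A$, let $\omega(A,K_t,\delta)$ be the largest change of the minimal set, in the Hausdorff distance, caused by a perturbation of $A$ of size $\delta$. Let $g$ be positive and nondecreasing.

- If $\int_0^1g^{-d}<\infty$, then every compact $A$ satisfies $\omega(A,K_t,\delta)=o(g(\delta))$ for almost every $t$.
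- If $\int_0^1g^{-d}=\infty$, then some compact $A$ satisfies $\limsup_{\delta\downarrow0}\omega(A,K_t,\delta)/g(\delta)=\infty$ for almost every $t$.

Thus every Hölder exponent below $1/d$ is valid and the exponent $1/d$ is not. The rate $\delta^{1/d}|\log\delta|^\gamma$ is valid exactly when $\gamma>1/d$.

The dilating cones come from [6,8], and regularized approximation of Pareto sets goes back at least to [13]. Counting bad parameters by metric entropy is in the spirit of the quantitative Sard theorem [18], and the criterion is modeled on Khintchine's theorem in Diophantine approximation.

Section 2 contains the notation and a comparison between minimal sets for two different dilations. Section 3 gives the convergence results and the upper estimates. In Section 4 we prove that the integral condition is necessary. We also show that the exponent cannot be raised by another choice of cone or, for $d\ge3$ and the cones $K_t$, by assuming rotundity. Section 5 deals with equilibrium problems.

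## 2. Preliminaries

Let $X$ be a real normed space with closed unit ball $U$. For a pointed convex cone $C$ and $A\subset X$ we write
$$\operatorname{Min}(A,C)=\{a\in A\mid A\cap(a-C)=\{a\}\},$$
$$\operatorname{WMin}(A,C)=\{a\in A\mid A\cap(a-\operatorname{int}C)=\emptyset\}.$$
We say that $p$ *dominates* $a$ if $a-p\in C\setminus\{0\}$. For nonempty sets put $e(S,S')=\sup_{x\in S}d(x,S')$ and $H(S,S')=\max\{e(S,S'),e(S',S)\}$. Painlevé–Kuratowski convergence, $S_n\xrightarrow{P-K}S$, means that $\limsup S_n\subset S\subset\liminf S_n$. Compact sets are assumed nonempty. For compact $A$ we define
$$\omega(A,C,\delta)=\sup\{H(\operatorname{Min}(A',C),\operatorname{Min}(A,C))\mid A'\text{ compact},\ H(A,A')\le\delta\}.$$
A *gauge* is a nondecreasing function $g:(0,1]\to(0,\infty)$.

Throughout, $K=[0,\infty)B$ is a closed cone with a nonempty bounded convex base $B$. In finite dimensions every nonzero closed convex pointed cone is of this form. Put
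$$\beta=d(0,B)>0,\qquad M=\sup_{b\in B}\|b\|.$$
For $0\le t<\beta$ the *Henig dilating cone* is
$$K_t=[0,\infty)B_t,\qquad B_t=\{y\mid d(y,B)\le t\}.$$
It is closed and convex, and $K_0=K$. By separation we fix $\ell\in X^*$ with $\|\ell\|=1$ and $\inf_B\ell=\beta$. On $B_t$ we have $\ell\ge\beta-t$ and $\|\cdot\|\le2M$, whence
$$\ell(y)\ge\frac{\beta-t}{2M}\|y\|\qquad(y\in K_t).\tag{2.1}$$

**Lemma 2.1.** *If $0\le s<t<\beta$ and $y\in K_s$, then $y+\frac{t-s}{2M}\|y\|U\subset K_t$. In particular $K_s\setminus\{0\}\subset\operatorname{int}K_t$.*

**Proof.** Write $y=\lambda b$ with $b\in B_s$. Then $\lambda\ge\|y\|/(2M)$ and $y+\lambda(t-s)U\subset\lambda B_t$. $\square$

The next lemma is the classical domination argument of Bishop and Phelps (see [15]).

**Lemma 2.2.** *Suppose that $A$ is complete and $\ell$ is bounded below on $A$. Then $a-K_t$ meets $\operatorname{Min}(A,K_t)$ for every $a\in A$.*

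**Proof.** Start from $a_0=a$. Put $\Sigma_k=A\cap(a_k-K_t)$ and choose $a_{k+1}\in\Sigma_k$ with $\ell(a_{k+1})\le\inf_{\Sigma_k}\ell+2^{-k}$. The closed sets $\Sigma_k$ decrease, and their diameters tend to $0$ by (2.1). Their intersection is therefore a single point $p$. It is minimal because $A\cap(p-K_t)\subset\Sigma_k$ for all $k$. $\square$

**Lemma 2.3.** *If $A,A'$ are compact and $0\le s<t<\beta$, then*
$$e(\operatorname{WMin}(A',K_t),\operatorname{Min}(A,K_s))\le\frac{5M}{t-s}H(A,A').$$

**Proof.** Let $\delta=H(A,A')$ and $a'\in\operatorname{WMin}(A',K_t)$. Choose $a\in A$ within $\delta$ of $a'$, then $p\in\operatorname{Min}(A,K_s)\cap(a-K_s)$, and then $p'\in A'$ within $\delta$ of $p$. The vector $a'-p'$ is within $2\delta$ of $a-p$ and does not belong to $\operatorname{int}K_t$. Lemma 2.1 gives $\|a-p\|\le4M\delta/(t-s)$. Finally, $\|a'-a\|\le\delta\le M\delta/(t-s)$. $\square$

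For compact $A$, a small dilation changes the minimal set only slightly. Indeed, $\operatorname{Min}(A,K_t)$ is contained in $\operatorname{Min}(A,K)$ and increases as $t\downarrow0$. If $a\in\operatorname{Min}(A,K)$, the points given by Lemma 2.2 converge to $a$, since $\bigcap_{t>0}K_t=K$. By total boundedness, $H(\operatorname{Min}(A,K_t),\operatorname{Min}(A,K))\to0$. This is the known density of Henig proper minima [6,8].

## 3. Convergence for sets of exact minima

We begin with a qualitative result, in which both the set and the cone are perturbed. The convergence of sets that we use is
$$A\subset\liminf A_n,\qquad\sup_{x\in A_n\cap\rho U}d(x,A)\to0\quad\text{for every }\rho>0,\tag{3.1}$$
with $\sup\emptyset=0$. It follows from Hausdorff convergence. For closed sets in finite dimensions it is equivalent to $A_n\xrightarrow{P-K}A$.

**Theorem 3.1.** *Let $X$ be a separable Banach space and let $A$ be a nonempty closed set on which $\ell$ is bounded below. There is a countable set $T$ such that the following holds for every $t\in(0,\beta)\setminus T$.*

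*Let $A_n$ be nonempty closed sets satisfying (3.1), with $\ell$ bounded below on $\bigcup_nA_n$. Let $C_n$ be convex cones with $K_{t-\eta_n}\subset C_n\subset K_{t+\eta_n}$, where $\eta_n\to0$. Then both $\operatorname{Min}(A_n,C_n)$ and $\operatorname{WMin}(A_n,C_n)$ converge in the Painlevé–Kuratowski sense to*
$$\operatorname{cl}\operatorname{Min}(A,K_t)=\operatorname{WMin}(A,K_t).$$

The assumptions on $\ell$ hold, for instance, when all the sets lie in $RU+K$ for some $R$.

**Proof.** The sets $S_s=\operatorname{Min}(A,K_s)$ are nonempty and decrease with $s$. Let $(x_k)$ be dense in $X$, and let $T$ consist of the discontinuity points of the monotone functions $s\mapsto d(x_k,S_s)$. For $t\notin T$, the function $s\mapsto d(x,S_s)$ is continuous at $t$ for every $x\in X$. Consequently
$$\bigcap_{s<t}S_s\subset\operatorname{cl}S_t=\operatorname{cl}\bigcup_{s>t}S_s.\tag{3.2}$$

Let $a$ be the limit, along a subsequence, of points $a_n\in\operatorname{WMin}(A_n,C_n)$. Then $a\in A$ by (3.1). Suppose that $a-p\in K_s\setminus\{0\}$ for some $p\in A$ and $s<t$. Take $s'\in(s,t)$ and $p_n\in A_n$ with $p_n\to p$. Eventually $a_n-p_n\in\operatorname{int}K_{s'}\subset\operatorname{int}C_n$, a contradiction. Hence $a\in\operatorname{cl}S_t$ by (3.2).

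Now let $t<s'<s$ and $a\in S_s$. Take $a_n\in A_n$ with $a_n\to a$, and
$$b_n\in\operatorname{Min}(A_n,K_{s'})\cap(a_n-K_{s'}).$$
The sequence $(b_n)$ is bounded by (2.1), so there are $p_n\in A$ with $\|p_n-b_n\|\to0$. If $\|a_n-b_n\|$ stayed away from $0$ along a subsequence, Lemma 2.1 would give $a-p_n\in K_s\setminus\{0\}$ for some $n$, which is impossible. Thus $b_n\to a$. Moreover, $b_n\in\operatorname{Min}(A_n,C_n)$ for large $n$.

Lower limits are closed, so (3.2) gives $\operatorname{cl}S_t\subset\liminf\operatorname{Min}(A_n,C_n)$. This proves both convergences. Constant sequences give the stated equality. $\square$

Some parameters must be excluded: if $v\ne0$ lies on the boundary of $K_t$, the equality fails for $A=\{0,v\}$. The next example shows that rotations of the cone cannot replace dilations.

**Example 3.1.** Let $A$ be the closed upper unit semicircle in $\mathbb R^2$, with endpoints $p,q$. For $a\in A\setminus\{p,q\}$, let $C_a$ be the convex cone generated by $a-p$ and $a-q$. By Thales' theorem, these cones form an open interval of rotations of $\mathbb R^2_+$.

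If $b\in A\setminus\{p,q\}$, then $C_b$ is a rotation of $C_a$ through less than a right angle. Hence $b-p$ or $b-q$ belongs to $C_a$, and $\operatorname{Min}(A,C_a)\subset\{p,q\}$. On the other hand, $a$ is weakly minimal and $a\in\operatorname{int}C_a$. Therefore $(1-\delta)a$ is a minimal point of $A\cup\{(1-\delta)a\}$ for every $\delta>0$. Stability fails for all the cones $C_a$.

We turn to rates. The counting argument is stated abstractly because it is used again in Section 5.

**Lemma 3.1.** *Let $(\mathcal P,\rho)$ be a metric space and $J$ a bounded open interval. For $P\in\mathcal P$ and $t\in J$, let $S(P,t)\subset W(P,t)$ be nonempty bounded subsets of $X$, with $S(P,t)$ decreasing in $t$. Assume that, for some $\Lambda>0$,*
$$e(W(P',t),S(P,s))\le\frac{\Lambda\rho(P,P')}{t-s}\qquad(P,P'\in\mathcal P,\ s<t).\tag{3.3}$$
*Fix $P$ and $\delta,r>0$. Suppose that $\bigcup_{t\in J}S(P,t)$ contains at most $N$ points at mutual distances greater than $r/2$. Then, for all $t\in J$ outside $N+2$ intervals of length $8\Lambda\delta/r$,*
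$$H(S',S(P,t))\le r\quad\text{whenever }\rho(P,P')\le\delta\text{ and }S(P',t)\subset S'\subset W(P',t).$$

**Proof.** Put $\eta=2\Lambda\delta/r$ and $S_t=S(P,t)$. Discard the parameters within $\eta$ of the two ends of $J$. Let $E$ be the set of remaining $t$ for which $e(S_{t-\eta},S_{t+\eta})>r/2$.

Suppose that $t_1<\dots<t_k$ belong to $E$ and have gaps at least $2\eta$. Choose $x_i\in S_{t_i-\eta}$ with $d(x_i,S_{t_i+\eta})>r/2$. For $j>i$ we have $x_j\in S_{t_i+\eta}$, so $\|x_i-x_j\|>r/2$. Thus $k\le N$, and a maximal such family shows that $E$ is covered by $N$ intervals of length $4\eta$.

For a remaining $t\notin E$, apply (3.3) to $(P,P')$ and to $(P',P)$:
$$e(S',S_t)\le e(W(P',t),S_{t-\eta})+e(S_{t-\eta},S_t)\le r,$$
$$e(S_t,S')\le e(S_t,S_{t+\eta})+e(W(P,t+\eta),S(P',t))\le r.\qquad\square$$

**Theorem 3.2.** *Let $2\le d=\dim X<\infty$ and let $A$ be compact.*

*(i) Let $s\in(0,\beta)$, $\delta>0$ and $0<r\le1$. The set $\{t\in(s,\beta)\mid\omega(A,K_t,\delta)>r\}$ is covered by at most $cr^{1-d}$ intervals of length $40M\delta/r$, where $c$ depends only on $d$, $M/s$ and $\operatorname{diam}A$.*

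*(ii) If $g$ is a gauge with $\int_0^1g^{-d}<\infty$, then $\omega(A,K_t,\delta)=o(g(\delta))$ as $\delta\downarrow0$, for almost every $t\in(0,\beta)$.*

*(iii) If $0<\alpha<1/d$, the set of $t$ at which $\omega(A,K_t,\delta)=O(\delta^\alpha)$ fails has Hausdorff dimension at most $\alpha(d-1)/(1-\alpha)$.*

*These assertions remain true with $\operatorname{WMin}(A',K_t)$ in place of $\operatorname{Min}(A',K_t)$ in the definition of $\omega$.*

**Proof.** (i) Fix $b\in B$ and let $\pi:X\to X/\mathbb Rb$ be the quotient map. Let $y$ be the difference of two distinct points of $\operatorname{Min}(A,K_s)$, and write $y=\lambda b+w$ with $\|w\|=\|\pi y\|$. Since $y\notin\pm K_s$, we have $\|w\|\ge s|\lambda|$. Hence $\|y\|\le(1+M/s)\|\pi y\|$.

Comparing volumes in the $(d-1)$-dimensional quotient, we see that $\operatorname{Min}(A,K_s)$ contains at most
$$\bigl(1+4(1+M/s)\operatorname{diam}A/r\bigr)^{d-1}$$
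points at mutual distances greater than $r/2$. Now apply Lemmas 2.3 and 3.1 with $J=(s,\beta)$ and $\Lambda=5M$. They cover weak minima as well.

(ii) Fix $s$ and $0<\varepsilon\le1/g(1)$. Apply (i) with $\delta=2^{-j}$ and $r=\varepsilon g(2^{-j-1})$. The total length of the resulting intervals, over all $j\ge0$, is at most a constant times
$$\sum_j2^{-j}g(2^{-j-1})^{-d}\le4\int_0^1g^{-d}<\infty.$$
By the Borel–Cantelli lemma, almost every $t\in(s,\beta)$ satisfies $\omega(A,K_t,2^{-j})\le\varepsilon g(2^{-j-1})$ for large $j$. By monotonicity, $\omega(A,K_t,\delta)\le\varepsilon g(\delta)$ for small $\delta$. Let $s$ and $\varepsilon$ tend to $0$ along sequences.

(iii) Take $\delta=2^{-j}$ and $r=2^{-\alpha j}$ in (i). An exceptional $t>s$ belongs to the resulting intervals for infinitely many $j$. The sum of the $\sigma$th powers of their lengths is at most a constant times $\sum_j2^{j(\alpha(d-1)-\sigma(1-\alpha))}$, which converges for $\sigma>\alpha(d-1)/(1-\alpha)$. $\square$

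## 4. Optimality of the rate

The proof of Theorem 3.2(ii) adds up the worst cases at all scales. To reverse it, we need one set whose minimal set makes about $r^{1-d}$ jumps of size $r$, for all $r=4^{-j}$ simultaneously. The jumps of a single scale already occupy a fixed proportion of a hypersurface, so different scales cannot be placed in separate regions. We must superpose them while preventing domination between them.

We use the following case of a theorem of Philipp [16], and include its short proof.

**Lemma 4.1.** *Let $r_j=4^{-j}$ and $E_j=I_j+r_j\mathbb Z$, where $I_j$ is an interval of length $p_jr_j$ with $0\le p_j\le1$. If $\sum p_j=\infty$, almost every real number belongs to infinitely many $E_j$.*

**Proof.** Work in $\mathbb R/\mathbb Z$. An arc of length $a$ meets $E_j$ in measure at most $(a+r_j)p_j$. Hence $|E_i\cap E_j|\le(p_i+4^{i-j})p_j$ for $i<j$. The variance of $\sum_{j\le n}\mathbf1_{E_j}$ is therefore at most twice its mean, and the mean tends to infinity. Chebyshev's inequality and monotonicity in $n$ give the conclusion. $\square$

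**Theorem 4.1.** *Let $2\le d=\dim X<\infty$ and let $g$ be a gauge with $\int_0^1g^{-d}=\infty$. There is a compact set $A\subset X$ such that, for almost every $t\in(0,\beta)$,*
$$\limsup_{\delta\downarrow0}\frac{\omega(A,K_t,\delta)}{g(\delta)}=\infty.\tag{4.1}$$

**Proof.** Fix $t_1\in(0,\beta)$. In Steps 1–4 we obtain (4.1) on a subset of $(0,t_1)$ whose measure is as close to $t_1$ as we wish. Step 5 combines these sets.

*Step 1. The scales.* Put $r_j=4^{-j}$ and let $h(r)$ be the measure of $\{\delta\in(0,1]\mid g(\delta)\le r\}$. Then
$$\int_0^1g^{-d}=d\int_0^\infty h(r)r^{-d-1}\,dr.$$
Since $h$ is nondecreasing and bounded, it is positive and $\sum_jh(\varepsilon r_j)r_j^{-d}=\infty$ for every $\varepsilon>0$. We may therefore choose $\varepsilon_j\to0$ so slowly that the numbers $\delta_j=\frac14\min\{h(\varepsilon_jr_j),r_j^d\}$ satisfy
$$0<\delta_j\le r_j^d/4,\qquad g(\delta_j)\le\varepsilon_jr_j,\qquad\sum_j\delta_jr_j^{-d}=\infty.\tag{4.2}$$
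To get (4.1) at $t$, it suffices that $\omega(A,K_t,\delta_j)$ be at least a fixed positive multiple of $r_j$ for infinitely many $j$.

*Step 2. Coordinates.* For $n\in X^*\setminus\{0\}$ put $\tau(n)=\inf_Bn/\|n\|$, and for all $n\in X^*$ put
$$\psi_t(n)=\min_{B_t}n=\inf_Bn-t\|n\|.$$
We have
$$\psi_t(n+\lambda\ell)\ge\psi_t(n)+\lambda(\beta-t)\qquad(\lambda\ge0).\tag{4.3}$$

By Alexandrov's theorem, the convex functions $n\mapsto-\inf_Bn$ and $n\mapsto\|n\|$ have second order expansions almost everywhere. By Fubini's theorem, they have them at almost every point of some line parallel to $\ell$ which misses the origin. On this line $\tau$ tends to $\beta$ in the direction $\ell$ and is eventually negative in the opposite direction.

After multiplying the line by a positive number, we find on it a segment $n_\mu=n_0-\mu\ell$, $0\le\mu\le1$, along which $t(\mu)=\tau(n_\mu)$ decreases from $t_1$ to $0$. Indeed, (4.3) gives, for $\theta<\mu$,
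$$(t(\theta)-t(\mu))\|n_\theta\|=\psi_{t(\mu)}(n_\theta)\ge(\mu-\theta)(\beta-t_1).$$
As $\tau$ is Lipschitz on the segment, $\mu\mapsto t(\mu)$ is bi-Lipschitz. Write $C_\mu=K_{t(\mu)}$. These cones *decrease* with $\mu$.

Choose linear coordinates $(u,z,w)\in\mathbb R\times\mathbb R\times\mathbb R^m$ on $X$, with $u=\ell$, $z=n_0$ and $m=d-2$. Let $|\cdot|$ be the maximum norm in these coordinates. On $C_\mu\setminus\{0\}$ we have
$$u>0,\qquad n_\mu=z-\mu u\ge0.$$
Choose $y_\mu\in B_{t(\mu)}$ with $n_\mu(y_\mu)=0$, and put
$$v_\mu=y_\mu/\ell(y_\mu)=(1,\mu,w_\mu)\in C_\mu.$$
These vectors are bounded by (2.1). Since $d(y_\theta,B_{t(\mu)})\le t(\theta)-t(\mu)$, there is $c_1\ge1$ with
$$d(v_\theta,C_\mu)\le c_1(\mu-\theta)\qquad(\theta<\mu).\tag{4.4}$$
We also require $c_1\ge\|(0,1,0)\|$, and set $\eta_j=\delta_j/(c_1r_j)\le r_j/4$.

*Step 3. The case $d=2$.* For $\xi\in\{0,1\}^{\mathbb N}$ put
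$$u(\xi)=\sum_{k\ge1}\xi_k2^{-k},\qquad D(\xi)=\frac12\sum_{k\ge1}\xi_k4^{-k}.$$
Let $A$ be the compact set of points $(u(\xi),u(\xi)^2/2-D(\xi))$. Observe that $D$ increases in the lexicographic order.

By Lemma 4.1 and (4.2), for almost every $\mu\in(0,1)$ there are infinitely many $j$ such that $\theta-\eta_j<\mu\le\theta$ for some $\theta\in r_j\mathbb Z\cap(0,1)$. Fix such $\mu,j,\theta$ and write $r=r_j$, $\eta=\eta_j$. Let $b\in A$ correspond to the finite binary expansion of $\theta$.

If $p\in A$ and $\theta<u(p)<\theta+r$, then $p$ and $b$ have the same first $2j$ digits. Hence
$$0\le D(p)-D(b)\le(u(p)-\theta)^2/2.$$
The chord from $b$ to $p$ thus has a slope $\mu'\in[\theta,1]$. Since $(1,\mu')\in C_{\mu'}\subset C_\mu$, no such $p$ is minimal for $C_\mu$.

The point $a=b+\frac r2(1,\theta)$ belongs to $A$; it is obtained by changing digit $2j+1$ to $1$. Put $a'=a-(0,\eta r)$, so that $n_\mu(a'-b)<-\eta r/2$. A point $p\in A$ dominating $a'$ must have $u(p)<\theta+r/2$ and $n_\mu(p)\le n_\mu(a')$. But if $\theta<u(p)<\theta+r/2$, then $n_\mu(p-b)\ge0$. If $u(p)\le\theta$, then $D(p)\le D(b)$ and
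$$n_\mu(p-b)=\tfrac12(u(p)-\mu)^2-\tfrac12(\theta-\mu)^2+D(b)-D(p)\ge-\eta r/2.$$
So $a'$ is minimal in $A\cup\{a'\}$. Since $\|a-a'\|\le\delta_j$, we get $\omega(A,C_\mu,\delta_j)\ge r_j/2$.

*Step 4. The case $d\ge3$.* For $c>0$, let $G$ be the compact set of $\mu\in[0,1]$ such that
$$\psi_{t(\mu)}(n_\mu+n)+\psi_{t(\mu)}(n_\mu-n)\ge-c\|n\|^2\qquad\text{for all }n\in X^*.$$
Recall that $\psi_{t(\mu)}$ is Lipschitz and vanishes at $n_\mu$. By the choice of the line, the measure of $G$ tends to $1$ as $c\to\infty$. Fix a large $c$.

For $\theta\in G$ and $y\in B_{t(\theta)}$, the defining inequality gives $n_\theta(y)+n(y-y_\theta)\ge-c\|n\|^2$ for all $n$. Optimizing in $n$ yields $\|y-y_\theta\|^2\le4c\,n_\theta(y)$. Also,
$$y-u(y)v_\theta=(y-y_\theta)-u(y-y_\theta)v_\theta,\qquad u(y)\ge\beta-t_1.$$
By homogeneity, there is a constant $c_2$ such that
$$|w(y)-u(y)w_\theta|\le c_2\bigl(u(y)\,n_\theta(y)\bigr)^{1/2}\qquad(y\in C_\theta,\ \theta\in G).\tag{4.5}$$

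*Thresholds.* Choose $\kappa\in(0,1)$ with $6\kappa(4/3+2c_2^m)<1$, and put $N_j=\lfloor\kappa r_j^{-m}\rfloor$. From now on we use only indices $j\ge1$ so large that $N_j\ge1$ and $r_j\sup_\mu|v_\mu|\le1/4$. We have $N_j\eta_j\le r_j$, and $\sum_jN_j\eta_j/r_j=\infty$ by (4.2).

Consider the intervals
$$[ir_j+(k-1)\eta_j,\ ir_j+k\eta_j],\qquad i\in\mathbb Z,\quad1\le k\le N_j.$$
From each one which meets $G$, select its least point in $G$. Call the resulting finite set $\Theta_j$. Any interval of length $4r_j$ contains at most $6N_j$ points of $\Theta_j$. By Lemma 4.1, for almost every $\mu\in G$ there are infinitely many $j$ such that
$$\theta<\mu\le\theta+\eta_j\qquad\text{for some }\theta\in\Theta_j.\tag{4.6}$$

*The set.* Start from the parabolic cylinder
$$P=\{(u,u^2/2,w)\mid|u|\le2,\ |w|\le2\}.$$
For each $j$ and $\theta\in\Theta_j$ we add a *tip of level $j$ and threshold $\theta$*,
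$$a=(\theta+r_j,\ \theta^2/2+r_j\theta,\ w(a)),\qquad|w(a)|\le1.$$
It lies $r_j^2/2$ below $P$, and $a-r_jv_\theta\in P$. In particular it is dominated for every $C_\mu$ with $\mu\le\theta$.

We choose the vectors $w(a)$ successively, in order of increasing level. For each earlier tip $p$, of level $i\le j$ and threshold $\theta'$ with $|\theta-\theta'|\le2r_i$, we require
$$|w(a-p)|\ge r_j,\tag{4.7}$$
$$|w(a-p)-u(a-p)w_\sigma|>c_2r_i^{3/2}\qquad(\sigma=\theta,\theta').\tag{4.8}$$
These conditions exclude a proportion of the cube $[-1,1]^m$ which is at most
$$\sum_{i\le j}6N_i\bigl(r_j^m+2c_2^mr_i^{3m/2}\bigr)\le6\kappa(4/3+2c_2^m)<1.$$
So the choice is possible. Let $A$ consist of $P$ and all the tips. It is compact, and each tip is isolated.

Suppose now that (4.6) holds. Let $a$ be the corresponding tip and put $r=r_j$.

*The tip $a$ is minimal for $C_\mu$.* Suppose that $p\in A$ dominates $a$. By Lemma 2.1, $a-p\in\operatorname{int}C_\theta$, so $n_\theta(p)<n_\theta(a)$. The function
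$$n_\theta+\theta^2/2=\tfrac12(u-\theta)^2-(\tfrac12u^2-z)$$
vanishes at $a$ and is nonnegative on $P$. Hence $p$ is a tip, say of level $k$ and threshold $\theta'$, and $|u(p)-\theta|<r_k$. With $R=\max\{r,r_k\}$ we obtain
$$|\theta-\theta'|\le2R,\qquad u(a-p)\le2R,\qquad n_\theta(a-p)\le R^2/2.$$
Now (4.5) gives $|w(a-p)-u(a-p)w_\theta|\le c_2R^{3/2}$. This contradicts (4.8), whichever of the two tips was chosen first.

*A small displacement removes all minima near $a$.* By (4.4), there is $v\in C_\mu$ with $\|v-v_\theta\|\le\delta_j/r<1$; in particular $v\ne0$. Obtain $A'$ from $A$ by replacing $a$ with $a'=(a-rv_\theta)+rv$. Then $H(A,A')\le\delta_j$, and $a'$ is dominated.

Let $p$ be any other point of $A'$ with $|p-a|<r/2$. Then $\mu+r/4<u(p)<\mu+3r/2$. There are three cases.

- If $p\in P$, it is dominated by $p-2(u(p)-\mu)v_\mu$, which belongs to $P$.
- If $p$ is a tip of level $k>j$, its threshold $u(p)-r_k$ exceeds $\mu$. So it is dominated by a point of $P$.
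- If $p$ is a tip of level $k\le j$, its threshold is within $2r_k$ of $\theta$. Then (4.7) gives $|w(p-a)|\ge r$, which is impossible.

Thus $|p-a|\ge r/2$ for all $p\in\operatorname{Min}(A',C_\mu)$. It follows that $\omega(A,C_\mu,\delta_j)$ is at least a fixed positive multiple of $r_j$. This proves (4.1) for almost every $t\in t(G)$.

*Step 5. Full measure.* We now have numbers $t_k<\beta$, compact sets $A_k$ and sets $T_k\subset(0,t_k)$ with $|T_k|\to\beta$, such that $A_k$ satisfies (4.1) on $T_k$. This property survives translations and contractions, because
$$\omega(\lambda A_k,C,\lambda\delta)=\lambda\omega(A_k,C,\delta),\qquad g(\lambda\delta)\le g(\delta)\qquad(0<\lambda\le1).$$

Take a unit vector $e_0\in\ker\ell$ and a vector $e_1$ with $\ell(e_1)=1$. Place a contracted copy of $A_k$ in the open ball $O_k$ with center $2^{-k}e_0+2\rho_ke_1$ and radius $\rho_k$, where $\rho_{k+1}\le\rho_k/3$. Let $A$ be the union of these copies and $\{0\}$.

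On $O_k$ we have $\rho_k<\ell<3\rho_k$, so points of earlier copies cannot dominate points of $O_k$. If the radii are small enough, the rest of $A$ is at distance at least $2^{-k-2}$ from $O_k$. If also $3\rho_k<2^{-k-2}(\beta-t_k)/(2M)$, then (2.1) shows that neither $0$ nor the later copies dominate a point of $O_k$ for $t\le t_k$.

For such $t$, the minimal points in $O_k$ are therefore exactly those of the $k$th copy, also after a small perturbation of that copy. Hence $A$ satisfies (4.1) on $\bigcup_kT_k$, which has full measure. $\square$

One might hope for a larger exponent by choosing the cone according to the set, or by assuming convexity and rotundity. The next result addresses each possibility. A *convex body* is a compact convex set with nonempty interior. Compact sets and convex bodies form Baire spaces under $H$.

**Theorem 4.2.** *Let $d=\dim X<\infty$ and let $g$ be a gauge with $g(\delta)=o(\delta^{1/d})$.*

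*(i) If $d\ge2$, there is a residual family of compact sets $A$ such that $\limsup_{\delta\downarrow0}\omega(A,C,\delta)/g(\delta)=\infty$ for every closed convex pointed cone $C$ with nonempty interior.*

*(ii) If $d\ge3$, there is a residual family of convex bodies $A$ satisfying (4.1) for every $t\in(0,\beta)$, even when only convex perturbations are admitted. In particular, $A$ can be chosen smooth and rotund.*

**Proof.** Identify $X$ and $X^*$ with Euclidean $\mathbb R^d$, and measure distances in the Euclidean norm, denoted by $|\cdot|$ in this proof. The cones $K_t$ and the functions $\tau,\psi_t$ are kept unchanged.

We cover the cones under consideration by countably many families $\mathcal C$ with the following property.

$(*)$ For each nonempty open family $\mathcal O$ of sets there is $c>0$ such that, for arbitrarily small $\delta$, some $A\in\mathcal O$ satisfies this condition: for every $C\in\mathcal C$ there are admissible sets $A^\pm$ within $\delta$ of $A$ with
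$$H(\operatorname{Min}(A^+,C),\operatorname{Min}(A^-,C))\ge c\delta^{1/d}.$$

This suffices. Indeed, every $\tilde A$ within $\delta$ of $A$ then has $\omega(\tilde A,C,2\delta)\ge c\delta^{1/d}/2$ for all $C\in\mathcal C$. So for each $N$ there is a dense open family of sets $\tilde A$ for which some $\delta'<1/N$ satisfies $\omega(\tilde A,C,\delta')>Ng(\delta')$ for all $C\in\mathcal C$. We intersect these families over $N$ and $\mathcal C$.

(i) For a unit vector $e$ and an integer $k\ge1$, let $\mathcal C$ consist of the cones
$$\{x+ze\mid x\perp e,\ z\ge p(x)\},\qquad p\text{ sublinear},\quad|x|/k\le p(x)\le k|x|.$$
By separation, the interior of a closed convex pointed solid cone meets the interior of its dual. Taking $e$ in that intersection shows that countably many such families suffice.

Let $A_0\in\mathcal O$. Choose $\rho>0$ so that all compact sets within $3\rho$ of $A_0$ belong to $\mathcal O$. Choose the origin so that $\rho e$ is a point of $A_0$ with least $z$-coordinate. For $0<r\le\rho/(2k)$, take points $x_1,\dots,x_N$ in the ball of radius $\rho$ of $e^\perp$, at mutual distances at least $4k^2r$, with $N\ge(\rho/(4k^2r))^{d-1}$. Fix a unit vector $v\perp e$. Let $A$ consist of $A_0$, the points $x_i$, and the points
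$$a_i=x_i+rv+(irk/N)e.$$
Then $A\in\mathcal O$.

Given $C\in\mathcal C$, choose $i$ with $(i-1)k/N<p(v)\le ik/N$. Then $x_i$ dominates $a_i$. Let $A^-=A$, and obtain $A^+$ by replacing $a_i$ with $a_i-\delta e$, where $\delta=rk/N$. The new point is not dominated by $x_i$, by the other pairs, which are too far away, or by the points of $A_0$, which are higher. It is thus minimal, and its distance from $A\setminus\{a_i\}$ is at least $r$. Since $\delta=O(r^d)$, property $(*)$ follows.

(ii) Let $\mathcal C=\{K_t\mid t\in J\}$, where $J\subset(0,\beta)$ is a compact interval. Constants below are independent of the small parameters $\rho,r$ and of $t\in J$.

*Normals.* For each unit vector $n\perp\ell$ and $t\in J$, there is $\lambda$ with $\tau(n+\lambda\ell)=t$, and $\lambda$ is bounded uniformly. After normalization, the vectors coming from $n$ and $n'$ are at distance at least a constant times $|n-n'|$. Hence the level set $\{\tau=t\}$ of the unit sphere contains at least $c\rho^{2-d}$ points at mutual distances at least $2\rho$.

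Take a grid $(t_i)$ of step $\eta=c_3\rho^{d-1}$ in $J$. Choose successively unit vectors $n_i$ with $\tau(n_i)=t_i$, at mutual distances at least $\rho$. This is possible if $c_3$ is large. Indeed, if $L$ is a Lipschitz constant of $\tau$ on the sphere, at most $L\rho/\eta$ earlier vectors are within $\rho$ of the level $t_i$, and each excludes at most one of the available points.

*Facets.* Bodies with $C^2$ boundary and positive curvature are dense, so take such a body $A_0\in\mathcal O$. Let $q_i$ minimize $\langle n_i,\cdot\rangle$ on $A_0$. By Blaschke's rolling theorem (see [17]), there are $0<R_1\le R_2$, depending only on $A_0$, with the following property: $A_0$ contains the ball of radius $R_1$ centered at $o_i=q_i+R_1n_i$, and is contained in the ball of radius $R_2$ centered at $q_i+R_2n_i$. Consequently
$$|q_i-q_k|\ge R_1|n_i-n_k|,\qquad\langle n_i,y-q_i\rangle\ge\frac{|y-q_i|^2}{2R_2}\quad(y\in A_0).$$

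Put $b_i=q_i+r^2n_i$ and $\Pi_i(n)=\{y\mid\langle n,y-b_i\rangle\ge0\}$. If $|n-n_i|\le r$ and $y\in A_0\setminus\Pi_i(n)$, then
$$\frac{|y-q_i|^2}{2R_2}\le r^2+r|y-b_i|.$$
Thus $|y-b_i|\le c_4r$ for a constant $c_4\ge1$. Take $\rho$ to be such a large multiple of $r$ that the balls of radius $2c_4r$ about the $b_i$ are disjoint. Put
$$A=A_0\cap\bigcap_i\Pi_i(n_i).$$
It contains all the $b_i$, so $H(A,A_0)\le c_4r$, and $A\in\mathcal O$ for small $r$.

*Tilting one facet.* Given $t\in J$, choose $i$ with $|t-t_i|\le\eta$. By (4.3), there are unit vectors $n^\pm$ with
$$|n^\pm-n_i|=O(\eta),\qquad\psi_t(n^-)<0<\psi_t(n^+).$$
Since $d\ge3$, we have $|n^\pm-n_i|\le r$ for small $r$. Define $A^\pm$ by replacing $\Pi_i(n_i)$ with $\Pi_i(n^\pm)$.

A point belonging to just one of $A$ and $A^\pm$ lies within $c_4r$ of $b_i$, so it violates the relevant inequality by $O(\eta r)$. The point $o_i$ belongs to all three bodies and satisfies that inequality with margin $R_1/2$. Moving towards $o_i$ shows that $H(A,A^\pm)=O(\eta r)=O(r^d)$.

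The point $b_i$ minimizes $n^+$ on $A^+$, and $n^+$ is positive on $K_t\setminus\{0\}$. Hence $b_i\in\operatorname{Min}(A^+,K_t)$.

Now let $y\in A^-$ with $|y-b_i|\le c_5r$, where $c_5=\frac12\min\{1,\sqrt{R_1}\}$. For small $r$ we have $\langle n_i,y-q_i\rangle\ge r^2/2$ and $|y-q_i|^2<R_1r^2$. So $y$ is interior to the inner ball, and hence to $A_0$. It also lies away from the other cuts. Choose $v\in K_t$ with $\langle n^-,v\rangle<0$. Then $y-\varepsilon v\in A^-$ for small $\varepsilon>0$, so $y$ is not minimal. Thus $d(b_i,\operatorname{Min}(A^-,K_t))\ge c_5r$, which proves $(*)$.

The last assertion follows from Klee's theorem [10] that smooth rotund bodies form a residual family. $\square$

For convex sets we have proved the optimality of the exponent only. The sets constructed in Theorem 4.1 are nonconvex.

## 5. Applications to vector equilibrium problems

Let $X,Y$ be normed spaces and let $Q\subset Y$ be a closed convex cone with bounded base. In this section $Q_t,\beta,M,\ell$ are defined from $Q$ as in Section 2. For $F:A\times A\rightrightarrows Y$ with $0\in F(a,a)$ for all $a$, the problems VEP and WVEP of [7] have the solution sets
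$$\operatorname{Sol}(F,A,Q_t)=\{a\in A\mid F(a,A)\cap(-Q_t)=\{0\}\},$$
$$\operatorname{WSol}(F,A,Q_t)=\{a\in A\mid F(a,A)\cap(-\operatorname{int}Q_t)=\emptyset\}.$$

Fix $\alpha,L>0$. Let $\mathcal E$ be the class of such pairs $(F,A)$ for which $A$ and $\operatorname{Gr}F$ are compact and, for all $a,b,u\in A$:

(E1) $F(a,b)+F(b,u)\subset F(a,u)+Q$;

(E2) $F(a,u)\subset F(b,u)+L\|a-b\|U_Y$;

(E3) $\|y\|\ge\alpha\|a-u\|$ for every $y\in F(a,u)$.

The distance between two problems is the Hausdorff distance between their graphs, for the maximum norm on $X\times X\times Y$. Thus both $F$ and $A$ are perturbed.

Condition (E1) is a set-valued form of the triangle inequality used in Ekeland's principle for equilibrium problems [5]. Conditions (E2) and (E3) correspond to (A2) and (A3) of [7]. In (E3) we compare $(a,u)$ only with $(a,a)$, since growth between two different diagonal points is incompatible with $0\in F(a,a)$.

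**Theorem 5.1.** *Let $(F,A)\in\mathcal E$. Then $\operatorname{Sol}(F,A,Q_t)\ne\emptyset$ for every $t\in(0,\beta)$. Let $\omega_t(\delta)$ be the supremum of $H(S',\operatorname{Sol}(F,A,Q_t))$, where $S'$ is either solution set, for $Q_t$, of a problem in $\mathcal E$ within distance $\delta$ of $(F,A)$.*

*(i) For all but countably many $t$, one has $\omega_t(\delta)\to0$ as $\delta\downarrow0$.*

*(ii) If $\dim X=n<\infty$ and $g$ is a gauge with $\int_0^1g^{-(n+1)}<\infty$, then $\omega_t(\delta)=o(g(\delta))$ for almost every $t$, whatever the dimension of $Y$.*

**Proof.** Fix $a\in A$ and $s\in(0,\beta)$. Choose $(u,y)$ minimizing $\ell(y)$ on the nonempty compact set
$$\{(u,y)\mid y\in F(a,u)\cap(-Q_s)\}.$$
Suppose that $0\ne v\in F(u,b)\cap(-Q_s)$. By (E1), $y+v-q\in F(a,b)$ for some $q\in Q$. This vector belongs to $-Q_s$ and has a smaller value of $\ell$, a contradiction. Hence $u\in\operatorname{Sol}(F,A,Q_s)$.

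Now let $(F',A')\in\mathcal E$ be at distance $\delta$ from $(F,A)$, let $s<t$, and let $a'\in\operatorname{WSol}(F',A',Q_t)$. Since $(a',a',0)\in\operatorname{Gr}F'$, there is $a\in A$ within $\delta$ of $a'$. Take $(u,y)$ as above, and then $(a'',u',y')\in\operatorname{Gr}F'$ within $\delta$ of $(a,u,y)$.

By (E2), there is $y''\in F'(a',u')$ with $\|y''-y\|\le(1+2L)\delta$. Since $y''\notin-\operatorname{int}Q_t$, Lemma 2.1 and (E3) give
$$\alpha\|a-u\|\le\|y\|\le\frac{2M(1+2L)\delta}{t-s}.$$
Thus (3.3) holds for $S=\operatorname{Sol}$ and $W=\operatorname{WSol}$, with $\Lambda=M(1+2(1+2L)/\alpha)$.

Fix $r>0$. By Lemma 3.1 and the compactness of $A$, the parameters with $\omega_t(\delta)>r$ for all $\delta>0$ can be covered by a fixed number of arbitrarily short intervals. They therefore form a finite set, which proves (i).

If $\dim X=n$, the number of intervals is $O(r^{-n})$ for $r\le1$. The proof of Theorem 3.2(ii), with $n+1$ in place of $d$, gives (ii). $\square$

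As an illustration, let $f$ be a real Lipschitz function on a compact set $A\subset\mathbb R^n$. Take $Y=\mathbb R^2$ with the maximum norm, $Q=\mathbb R^2_+$ with the standard simplex as base, and
$$F(a,u)=\{(f(u)-f(a),\ \|u-a\|)\}.$$
Conditions (E1)–(E3) hold. With $\lambda=(1-t)/t>1$, the set $\operatorname{Sol}(F,A,Q_t)$ consists of the Ekeland points of $f$, that is, the points $a$ such that
$$f(u)+\lambda\|u-a\|>f(a)\qquad\text{for all }u\in A\setminus\{a\}.$$
The lower convergence of these sets was studied in [2]. For almost every $\lambda>1$, Theorem 5.1 gives two-sided Hölder stability, with any exponent below $1/(n+1)$, under perturbations of $f$ and $A$ with uniformly bounded Lipschitz constants.
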